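# Sharp Exponents for Direct Ensemble Estimation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error rates of $k$-NN classifiers, combined across training sizes, have been proposed as estimators of density functionals whose convergence rate does not depend on the dimension $d$. We determine what such ensembles can achieve when the sample size is $N=d^\gamma$, with $\gamma$ large and fixed and $d\to\infty$. The features are uniform on a sphere, and the posterior lies in a Sobolev ball of fixed integer order $s$. The target is a linear combination of asymptotic $k$-NN errors over odd $k$, the largest being $K$. The minimax error is of order $\gamma^{-s}$. Ensembles that use $k\le K$ and have total absolute weight at most $N$ attain this order when $K=1$. When $K\ge3$, their best error is $\gamma^{-s\vartheta}$ up to powers of $\log\gamma$, where $\vartheta=\frac4\pi\arcsin K^{-1/2}<1$. The lower bound comes from two real-analytic posteriors whose learning curves are almost identical up to size $N$ but have different limits.

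## I. Introduction

Divergences and related density functionals measure how well two classes can be separated. Wisler, Moon and Berisha [1], building on [2], estimate them by using the asymptotic error rates of $k$-NN classifiers [3] as basis functions. Each basis function is estimated by a weighted sum of errors measured at several training sizes. The weights control the leading terms of the bias expansion in [4], which Snapp and Xu [5] had earlier used to extrapolate learning curves. When the expansion holds to high enough order, the mean squared error is $\mathcal O(N^{-1})$ in every dimension.

This guarantee keeps $d$ fixed while $N$ grows. So do the guarantees for other weighted estimators [6], [7], [8], including the efficient estimators of Berrett and Samworth [9]. They do not say how fast $N$ must grow with $d$. For linear and logistic models, Dicker [10] and Kong and Valiant [11] showed that predictive performance can be estimated from far fewer samples than are needed to learn a predictor. We know of no corresponding bounds for ensembles of $k$-NN errors.

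In this paper we find the dependence on dimension for features that are uniform on a sphere and posteriors of fixed Sobolev smoothness $s$. Let $K$ be the largest number of neighbors in the basis. As $d\to\infty$, the number of samples needed for a small fixed error $\epsilon$ is

$$
d^{\,\Theta(\epsilon^{-1/s})}\quad\text{for the best estimator, and for the best ensemble if }K=1,
$$

$$
d^{\,\epsilon^{-1/(s\vartheta)+o(1)}}\quad\text{for the best ensemble if }K\ge3,\qquad \vartheta=\frac4\pi\arcsin\frac1{\sqrt K}.
$$

Here $o(1)\to0$ as $\epsilon\to0$, and ensembles have total absolute weight at most $N$. Thus suitable weights give the method of [1] a polynomial dependence on $d$, even with training sets whose size does not grow with $d$. For $K\ge3$, however, no such weights attain the minimax exponent, whatever the fixed smoothness.

The number $\pi\vartheta$ is the angle of the lens on which the complex Ornstein–Uhlenbeck semigroup contracts $L^K$ [12], [13]. Eskenazis and Ivanisvili [14] combined this lens with conformal mapping to prove polynomial inequalities, and our upper bound uses the same device. The angle also governs spectral multipliers of the semigroup [15]. Our main task is to prove a converse for learning curves: bounded smooth posteriors generate enough analytic functions that the angle cannot be improved. The construction uses moment matching, as in [16], and sums of many sparse copies of a function, an idea familiar from [17].

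## II. Nearest Neighbor Basis Functions in Growing Dimension

Let $X$ be uniform on $\mathbb S=\{x\in\mathbb R^d:|x|^2=d\}$, so that each coordinate has unit variance. The label is $Y\in\{-1,1\}$, and we describe the posterior by $m(x)=\mathbb E[Y\mid X=x]$. Let $\pi_j$ be the projection onto spherical harmonics of degree $j$. On these, $-\Delta_{\mathbb S}$ has eigenvalue $\omega_j=j(j+d-2)/d$. For a fixed integer $s\ge1$, put

$$
\mathcal M_d=\Big\{m:\ |m|\le1,\ \ \sum_j\omega_j^s\|\pi_jm\|_2^2\le1\Big\}.
$$

Throughout, $k$ and $K$ are odd. Let $R_k(M)$ be the expected error of the $k$-NN classifier trained on $M\ge k$ samples. The target is

$$
G=\sum_{k\le K}\alpha_kR_k(\infty),\qquad \alpha_K\ne0 .
$$

An *ensemble* is an estimator

$$
\hat G=w_0+\sum_{k\le K}\sum_{M\le N}w_{k,M}\hat R_k(M),\qquad \sum_{k,M}|w_{k,M}|\le N, \tag{1}
$$

where the weights are nonrandom and the $\hat R_k(M)$ are unbiased estimates of $R_k(M)$ computed from $N$ samples. Our lower bound for (1) concerns only its bias, so it also holds with extra held-out data.

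The relaxed program of [1], with a fixed tuning parameter, meets the weight constraint for large $N$. Indeed, putting all weight on one classifier is feasible with threshold $\mathcal O(\sqrt N)$. The optimal weights therefore have squared Euclidean norm $\mathcal O(\sqrt N)$ and absolute sum $\mathcal O(N^{3/4})$.

Set $N=\lceil d^\gamma\rceil$. Let $\mathcal E_d(\gamma)$ be the infimum over ensembles of the worst root mean squared error on $\mathcal M_d$. Let $\mathcal E_d^*(\gamma)$ be the infimum over all estimators. Constants $c,C>0$ depend only on $K$, $s$ and the $\alpha_k$. **Every theorem below holds for all $\gamma\ge C$ and all $d\ge d_0(\gamma)$.** The symbols $\mathcal O$ and $o$ now refer to $d\to\infty$ with the other parameters fixed.

Let $\mu_k(a)$ be the mean of the majority of $k$ independent signs of mean $a$. It is a polynomial of degree exactly $k$. Let $A_pm(x)$ be the average of $m$ over the cap of probability $p$ centered at $x$. Given the distance to the $(k+1)$-th neighbor, the $k$ closer points are independent and uniform in the corresponding cap. Hence

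$$
1-2R_k(M)=\mathbb E_p\,\mathbb E[m\,\mu_k(A_pm)],\qquad 1-2R_k(\infty)=\mathbb E[m\,\mu_k(m)], \tag{2}
$$

where $p\sim\mathrm{Beta}(k+1,M-k)$, with $p=1$ if $M=k$. Since $\mathbb E_p\,p^{-k}=\binom Mk$, we have

$$
\mathbb E_p\,p^{-k/2}\le M^{k/2}. \tag{3}
$$

We will compare (2) with expressions on standard Gaussian space. There, let $\Pi_j$ be the projection onto the $j$-th Hermite chaos, and put $\mathcal L=\sum_j j\Pi_j$ and $T_z=\sum_jz^j\Pi_j$. Derivative tensors carry the Hilbert–Schmidt norm. We use three dimension-free facts, for $2\le\nu<\infty$.

- **(G1)** Hypercontractivity [18]: $\|\Pi_jf\|_\nu\le(\nu-1)^{j/2}\|f\|_2$.
- **(G2)** Meyer's inequalities [18]: for integers $a\ge1$, $\|\nabla^af\|_\nu\le C_{a,\nu}\|\mathcal L^{a/2}f\|_\nu$ and $\|\mathcal L^{a/2}f\|_2\le C_a(\|f\|_2+\|\nabla^af\|_2)$.
- **(G3)** Complex contractivity [12], [13]: $\|T_zf\|_\nu\le\|f\|_\nu$ if $1-|z|^2\ge(1-2/\nu)|1-z^2|$.

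For $r\le K$, we regard $\mathbb E[f_0\prod_{i=1}^rT_zf_i]$ as a power series. By Hölder's inequality and (G1), its coefficients satisfy

$$
\Big|[z^n]\,\mathbb E\Big[f_0\prod_{i=1}^rT_zf_i\Big]\Big|\le C^{n+1}\prod_{i=0}^r\|f_i\|_2. \tag{4}
$$

If $z=\tanh(\xi+iy)$ with $|y|<\pi/4$, direct calculation gives

$$
\frac{1-|z|^2}{|1-z^2|}=\cos2y,\qquad e^{-2|\xi|}\cos2y\le1-|z|^2\le1-\tanh^2\xi. \tag{5}
$$

For $0<\theta<1$, the function $Z_\theta(\zeta)=\tanh(\theta\operatorname{artanh}\zeta)$ maps the unit disc conformally onto the lens $\Omega_\theta=\{\tanh(\xi+iy):|y|<\pi\theta/4\}$. For $K\ge3$, (G3) and (5) show that $T_z$ contracts $L^K$ on $\Omega_\vartheta$.

Write $\tilde g(x)=g(\sqrt d\,x/|x|)$ for the radial extension of a function on $\mathbb S$. Let $U=\langle X,X'\rangle/d$, with $X'$ an independent copy of $X$. Define $t(p)$ by $\mathbb P(U>t(p))=p$, and put $\kappa(p)=\mathbb E[U\mid U>t(p)]$.

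*Lemma 1:* Fix $q$ and $1\le r\le K$. For $g=(g_0,\dots,g_r)$ with $|g_i|\le1$ on $\mathbb S$, there is a polynomial $P_g(\kappa,t)$ of total degree at most $q$, multilinear in $g$, with the following properties. The estimates are uniform in $g$ and $p$.

1. $\mathbb E[g_0\prod_{i\ge1}A_pg_i]=P_g(\kappa(p),t(p))+\mathcal O(p^{-r/2}d^{-(q+1)/2})$.
2. Through order $q$, the coefficients of $P_g(z,z)$ and $\mathbb E[\tilde g_0\prod_{i\ge1}T_z\tilde g_i]$ differ by $o(1)$.
3. If $g_1,\dots,g_r$ have mean zero, then $P_g$ is $\kappa^r$ times a polynomial in $t$.

*Proof of Lemma 1:* Let $\Gamma_j$ be the Gegenbauer polynomials of $\mathbb S$, with $\Gamma_j(1)=1$. By the Funk–Hecke formula, $A_p$ multiplies harmonics of degree $j$ by $a_j=\mathbb E[\Gamma_j(U)\mid U>t]$. We integrate the equation

$$
\big((1-u^2)^{(d-1)/2}\Gamma_j'\big)'=-j(j+d-2)(1-u^2)^{(d-3)/2}\Gamma_j
$$

over $[t,1]$ and compare with $j=1$. This gives

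$$
a_0=1,\qquad a_j=\kappa\,\frac{(d-1)\Gamma_j'(t)}{j(j+d-2)}\quad(j\ge1).
$$

For $j\ge1$, this polynomial tends coefficientwise to $\kappa t^{j-1}$. Define

$$
P_g=\sum_{j_1+\dots+j_r\le q}a_{j_1}\cdots a_{j_r}\,\mathbb E\Big[g_0\prod_{i\ge1}\pi_{j_i}g_i\Big].
$$

Property 3 is immediate.

For a single function $|g|\le1$, the function $h_j=(|x|/\sqrt d)^j\,\widetilde{\pi_jg}$ is a homogeneous harmonic polynomial, so it lies in the $j$-th chaos. The ratio $|x|/\sqrt d$ is independent of the direction and tends to one in every $L^\nu$. Thus (G1) gives $\|\pi_jg\|_\nu=\mathcal O(1)$ and $\|h_j-\widetilde{\pi_jg}\|_\nu=o(1)$. Also, $\widetilde{\pi_lg}$ is orthogonal to polynomials of degree below $l$, so

$$
\Pi_j\tilde g-h_j=\Pi_j\sum_{l\le j}(\widetilde{\pi_lg}-h_l).
$$

This is $o(1)$ in every $L^\nu$, which proves property 2.

Let $D_j$ be the dimension of the harmonics of degree $j$. It is nondecreasing in $j$ and of order $d^j$ for fixed $j$. Parseval's identity for the normalized indicator of a cap gives $\sum_jD_ja_j^2=1/p$. Hence $|a_j|\le(pD_j)^{-1/2}$.

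Now expand $A_pg_1$ through degree $q$. In the term of degree $j_1$, expand $A_pg_2$ through degree $q-j_1$, and continue in this way. A term discarded at step $l$ contains three kinds of factors:

- earlier harmonics, whose product has bounded $L^2$ norm, with coefficient $a_{j_1}\cdots a_{j_{l-1}}$;
- one tail, of $L^2$ norm at most $(pD_{q+1-j_1-\dots-j_{l-1}})^{-1/2}$;
- functions bounded by one.

Cauchy–Schwarz gives property 1. ∎

## III. Ensembles with Bounded Training Sizes

Lemma 1 says that the learning curve encodes the Taylor coefficients of a Gaussian power series. We choose weights that recover these coefficients and continue the series to $z=1$.

**Theorem 1.** *If $K=1$, then $\mathcal E_d(\gamma)\le C\gamma^{-s}$. If $K\ge3$, then*

$$
\mathcal E_d(\gamma)\le C\Big(\frac{\log\gamma}{\gamma}\Big)^{s\vartheta}.
$$

*Both bounds are attained with a finite set of training sizes that does not depend on $d$.*

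**Proof:** Fix $k\le K$ and put $q=\lfloor\gamma/2\rfloor$. For $m\in\mathcal M_d$, let $f=\tilde m$ and $\psi(z)=\mathbb E[f\mu_k(T_zf)]$.

*Lemma 2:* For any fixed real $c_0,\dots,c_q$, an ensemble with finitely many training sizes, independent of $d$, estimates $\sum_{n\le q}c_n[z^n]\psi$ with root mean squared error $o(1)$, uniformly in $m$.

*Proof of Lemma 2:* Let $\varphi$ be the standard normal density, $\bar t(p)$ its upper $p$-quantile, and $\bar\kappa(p)=\varphi(\bar t(p))/p$. The variable $\sqrt d\,U$ is asymptotically standard normal, and $\mathbb P(U>u)\le e^{-du^2/2}$ for $u\ge0$. By dominated convergence, for each $M>k$,

$$
d^{(i+j)/2}\,\mathbb E_p[\kappa^it^j]\longrightarrow\mathbb E_p[\bar\kappa^i\bar t^j].
$$

The functions $\bar\kappa^i\bar t^j$ are linearly independent, because $\bar\kappa$ decays faster than every power of $1/|\bar t|$ as $p\to1$. If a linear combination $F$ of them has $\mathbb E_pF=0$ for every $M>k$, then $p^kF(p)$ is orthogonal to all polynomials on $(0,1)$, so $F=0$.

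Consequently, some finite set of sizes gives an invertible matrix of limiting moments, indexed by $i+j\le q$. For large $d$, there are weights $w_M=\mathcal O(d^{q/2})$ on this set with

$$
\sum_Mw_M\,\mathbb E_p[\kappa^it^j]=c_{i+j}\qquad(i+j\le q).
$$

By (2), (3) and Lemma 1,

$$
\sum_Mw_M(1-2R_k(M))=\sum_{n\le q}c_n[z^n]\psi+o(1).
$$

Estimate $R_k(M)$ by averaging over $\lfloor N/(M+1)\rfloor$ disjoint blocks, each with $M$ training points and one test point. The weighted sum has standard deviation $\mathcal O(d^{q/2}N^{-1/2})=o(1)$, and its weights are $o(N)$. ∎

*Lemma 3:* For large $d$, we have $\|\mathcal L^{s/2}f\|_2\le C$, and the $s$-th derivative of $\tau\mapsto\psi(e^{-\tau})$ is bounded by $C$ on $(0,\infty)$.

*Proof of Lemma 3:* Put $v=d/|x|^2$. If $h$ is a spherical harmonic of degree $j$, then

$$
\mathcal L(v^a\tilde h)=\Big[\Big(\omega_j+\frac{2a(d-2-2a)}d\Big)v^{a+1}-2av^a\Big]\tilde h .
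$$

For $a<s$ and large $d$ this identity holds in $L^2$, and the required moments of $v$ are bounded. Iteration gives $\langle\tilde h,\mathcal L^s\tilde h\rangle\le C(1+\omega_j)^s\|h\|_2^2$. Different degrees remain orthogonal, which proves the first claim.

We next interpolate by Hedberg's argument [19]. Let $F_\tau=\tau^{-s/2}(I-e^{-\tau\mathcal L})^sf$ and $F^*=\sup_\tau|F_\tau|$. Then

$$
(F^*)^2\le\int_0^\infty\big(|F_\tau|^2+|\tau\partial_\tau F_\tau|^2\big)\frac{d\tau}\tau,
$$

so the spectral theorem gives $\|F^*\|_2\le C\|\mathcal L^{s/2}f\|_2$. For integers $0<j<s$,

$$
\mathcal L^{j/2}f=c_{j,s}\int_0^\infty\tau^{-j/2}(I-e^{-\tau\mathcal L})^sf\,\frac{d\tau}\tau .
$$

Since $|(I-e^{-\tau\mathcal L})^sf|\le\min(2^s,\tau^{s/2}F^*)$, we obtain $|\mathcal L^{j/2}f|\le C(F^*)^{j/s}$. Together with (G2) and $|f|\le1$, this yields

$$
\|\nabla^a\mathcal L^bf\|_{2s/(a+2b)}\le C\qquad(0\le a+2b\le s). \tag{6}
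$$

The same bounds hold for $f_\tau=e^{-\tau\mathcal L}f$.

The $s$-th derivative of $\psi(e^{-\tau})$ is a fixed linear combination of terms $\mathbb E[f\prod_{i=1}^r\mathcal L^{b_i}f_\tau]$ with $\sum_ib_i=s$. If every $2b_i\le s$, then Hölder's inequality and (6) bound the term.

Otherwise, suppose that $a=2b_1-s>0$, and put $F=f\prod_{i\ge2}\mathcal L^{b_i}f_\tau$. The term equals $\langle\mathcal L^{a/2}F,\mathcal L^{s/2}f_\tau\rangle$. Each product in the Leibniz expansion of $\nabla^aF$ has total order $a+2(s-b_1)=s$. Hence (6) gives $\|F\|_2+\|\nabla^aF\|_2\le C$, and (G2) finishes the proof. ∎

If $K=1$, then $\psi(z)=\sum_nz^n\|\Pi_nf\|_2^2$. By Lemma 3, its first $q+1$ coefficients sum to within $Cq^{-s}$ of $\psi(1)=1-2R_1(\infty)$. We apply Lemma 2 with all $c_n=1$.

Now let $K\ge3$. On $\Omega_\vartheta$, the map $z\mapsto T_zf$ is analytic in $L^2$ and bounded in $L^K$, hence analytic in $L^K$. Therefore $\psi$ is analytic and bounded by $C$ there. Write $\psi(Z_\vartheta(\zeta))=\sum_nb_n\zeta^n$. Then $|b_n|\le C$, and $b_n$ is a fixed real linear combination of the first $n+1$ coefficients of $\psi$.

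For small $\tau>0$, the point $\zeta=Z_\vartheta^{-1}(e^{-\tau})$ satisfies

$$
1-\zeta\ge\frac{1-\zeta}{1+\zeta}=\tanh(\tau/2)^{1/\vartheta}\ge c\tau^{1/\vartheta}.
$$

Take $\tau=(C_1q^{-1}\log q)^\vartheta$ with $C_1$ a large constant. Truncating the series at $n=q$ then recovers each of $\psi(e^{-\tau}),\dots,\psi(e^{-s\tau})$ to within $q^{-s}$. By Lemma 3,

$$
\Big|\psi(1)-\sum_{j=1}^s(-1)^{j+1}\binom sj\psi(e^{-j\tau})\Big|\le C\tau^s .
$$

Thus a fixed combination of the first $q+1$ coefficients is within $C\tau^s$ of $1-2R_k(\infty)$. We apply Lemma 2 and sum over $k$. ∎

Lemma 1 with $q=0$ shows that each classifier used here has error within $\mathcal O(d^{-1/2})$ of a majority vote that ignores the features. The ensemble works by amplifying these small differences.

## IV. Limits of Ensemble Estimation

We now show that the exponent in Theorem 1 cannot be increased when $K\ge3$.

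**Theorem 2.** *Let $K\ge3$. There are real-analytic $m^+,m^-\in\mathcal M_d$ whose learning curves satisfy*

$$
\begin{aligned}
R_k^+(M)&=R_k^-(M)&&(k<K,\ k\le M\le\infty),\\
|R_K^+(M)-R_K^-(M)|&\le N^{-2}&&(K\le M\le N),\\
|R_K^+(\infty)-R_K^-(\infty)|&\ge c\,(\gamma^\vartheta\log\gamma)^{-s}.
\end{aligned}
$$

*Consequently, $\mathcal E_d(\gamma)\ge c\,(\gamma^\vartheta\log\gamma)^{-s}$.*

The consequence holds because the two expectations of (1) differ by at most $1/N$.

The example also limits nonlinear curve fitting. Suppose that a procedure runs $N$ trials, choosing $k\le K$ and $M\le N$ adaptively. Each trial uses fresh training data and a fresh test point, and reveals only whether an error occurred. The two laws of its observations are within $1/N$ in total variation, so the same lower bound applies.

**Proof:** Set

$$
q=\lceil(K+4)\gamma\rceil,\qquad J=\lceil Bq^\vartheta\log q\rceil,
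$$

where the large constant $B$ is chosen below. For large $q$ we have $3K<J\le q$. We write $\equiv$ for equality modulo $z^{q+1}$.

We will construct a signal that changes $R_K(\infty)$ by about $J^{-s}$ and whose power series vanishes to order $J$. A much smaller perturbation will then cancel its coefficients through order $q$. Until the last step we work with finitely many independent Gaussian variables, whose number does not depend on $d$.

### A. Tuples and the signal

A *tuple* is a list $g=(g_0,\dots,g_K)$ of real $C^s$ functions whose derivatives grow at most polynomially. Define

$$
\psi_i[g](z)=\mathbb E\Big[g_i\prod_{l\ne i}T_zg_l\Big],\qquad \Psi[g]=\sum_{i=0}^K\psi_i[g],
$$

$$
\mathsf N(f)=\sum_{j=0}^s\frac{\|\nabla^jf\|_{q^2}}{j!},\qquad \operatorname{size}(g)=\prod_{i=0}^K\mathsf N(g_i).
$$

Let $g\otimes g'$ and $g\oplus g'$ be the componentwise product and sum, formed on disjoint sets of variables. Under $\otimes$, each $\psi_i$ is multiplicative and size is submultiplicative.

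Call $g$ *balanced* if, for each $1\le l\le K$, some change of signs of its variables negates $g_0$ and $g_l$ and fixes the other components. The product of a balanced tuple with any tuple is balanced. A sum of balanced tuples is balanced, and

$$
\Psi\Big[\bigoplus_ag^a\Big]=\sum_a\Psi[g^a]. \tag{7}
$$

To see this, consider a cross term that takes component $0$ from $g^a$ and component $l$ from another tuple. The $l$-th sign change of $g^a$ negates it, so it vanishes. The argument also applies on $\mathbb S$, with $T_z$ replaced by $A_p$ or the identity.

For $1\le j\le q$, let

$$
H_j=n^{-1/2}\sum_{a=1}^n\prod_{l=1}^jx_{a,l}.
$$

Then $T_zH_j=z^jH_j$ and $\|H_j\|_2=1$. As $n\to\infty$, $H_j$ tends to a standard normal in distribution and in all moments. For $i\ge1$, the law of large numbers gives $|\nabla^iH_j|^2\to j(j-1)\cdots(j-i+1)$ in every $L^\nu$. Fix $n$ so large that

$$
\|H_j\|_{q^2}\le2q,\qquad\|\nabla^iH_j\|_{q^2}\le2j^{i/2}\ \ (1\le i\le s),\qquad\mathbb E\sin^2H_j\ge\tfrac13. \tag{8}
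$$

We use three kinds of elementary tuples, each of size at most $q^C$.

- The *pair* $e^j_{ab}$ has $H_j$ in positions $a,b$ and $1$ elsewhere. Its $\psi_i$ is $z^j$ for $i\in\{a,b\}$ and $z^{2j}$ otherwise.
- The *star* $(x_1\cdots x_K,x_1,\dots,x_K)$ is balanced and has $\psi_0=z^K$.
- For $K\le j\le q$, the tuple
$$
v^j=\Big(\prod_{l=1}^j\sin x_l,\ \sin x_1,\dots,\sin x_{K-1},\ \prod_{l=K}^j\sin x_l\Big)
$$
is balanced and has $\psi_0=(e^{-1}\sinh z)^j$. In each other $\psi_i$, some factors have $z^2$ in place of $z$. Thus $\Psi[v^j]$ starts with $e^{-j}z^j$, and all its coefficients lie in $[0,K+1]$.

The *signal* is the balanced tuple

$$
\sigma=\big(J^{-s/2}\sin H_J,\ J^{-s/2}\sin H_J,\ 1,\dots,1\big)\otimes v^K .
$$

By (8), the chain rule and (G2),

$$
|\sigma_i|\le1,\qquad\|\mathcal L^{s/2}\sigma_i\|_2\le C,\qquad\mathbb E\prod_i\sigma_i\ge cJ^{-s}. \tag{9}
$$

The function $\sin H_J$ is odd in each of $J$ disjoint blocks of variables, so it has no Hermite component of degree below $J$. Each $\psi_i[\sigma]$ is $J^{-s}$ times a product of factors $\mathbb E[hT_zh]$ or $\mathbb E[hT_{z^2}h]$ with $|h|\le1$, and one factor has $h=\sin H_J$. Therefore $S=\Psi[\sigma]$ is analytic in the unit disc and

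$$
|S(z)|\le(K+1)|z|^J. \tag{10}
$$

### B. Generating analytic functions on the lens

For a power series $F$, define

$$
\|F\|_*=\inf\Big\{\sum_a|c_a|\operatorname{size}(g^a):\ F\equiv\sum_ac_a\psi_0[g^a]\Big\},
$$

where the sums are finite and the $c_a$ are complex. This is a submultiplicative seminorm on the finite-dimensional algebra $\mathbb C[z]/(z^{q+1})$. The constant tuple and the pairs $e_{01}^j$ give

$$
\|F\|_*\le q^C\max_{n\le q}\big|[z^n]F\big|. \tag{11}
$$

The next lemma supplies series that can have exponentially large coefficients but have only polynomial seminorm. Its tuples detect a coordinate that is unusually large at the test point and at all $K$ neighbors.

*Lemma 4:* For $|\rho|\le1$, let

$$
h_\rho(z)=1-\rho^2+K\frac{(\rho-z)^2}{1-z^2}.
$$

Then $\|z^Ke^{-\lambda h_\rho}\|_*\le(q(1+\lambda))^C$ for every $\lambda\ge0$.

*Proof of Lemma 4:* Give the polynomials of degree at most $q$ the inner product with weight $(1-y^2)^{s+1}$ on $[-1,1]$. By Markov's inequality, each such polynomial is at least half its maximum modulus on an interval of length $1/(2q^2)$. Its maximum modulus is therefore at most $q^C$ times its weighted norm.

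Let $V$ represent evaluation at $0$ in this inner product, and put $\chi=(1-y^2)^{s+1}V$, extended by zero. The preceding bound and Markov's inequality show that $\chi$ and its first $s$ derivatives are bounded by $q^C$. Moreover, $\int\chi Q=Q(0)$ whenever $\deg Q\le q$.

Put $x_0=\sqrt{2\lambda}$ and $\ell=1+x_0$. For $|y|\le x_0$, define

$$
b_y(x)=\frac{\varphi(y)}{\varphi(x)}\,\ell\,\chi(\ell(x-y)).
$$

On its support, $\varphi(y)/\varphi(x)\in[e^{-1},e]$. Thus $b_y$ and its first $s$ derivatives are bounded by $(q\ell)^C$, and its support has Gaussian measure at most $C\varphi(y)$. We also have

$$
\mathbb E[b_yQ]=\varphi(y)Q(y)\qquad(\deg Q\le q). \tag{12}
$$

Applying (12) to Hermite polynomials and using Mehler's formula, we get

$$
T_zb_y(x)\equiv\frac1{\sqrt{2\pi(1-z^2)}}\exp\Big(-\frac{(y-zx)^2}{2(1-z^2)}\Big).
$$

The coefficient of $z^j$ in the $K$-th power of this series has degree at most $j$ in $x$. We may therefore apply (12) again. For $b=(b_{x_0},b_{\rho x_0},\dots,b_{\rho x_0})$, with all components in the same variable, it gives

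$$
\psi_0[b]\equiv\varphi(x_0)\,(2\pi(1-z^2))^{-K/2}\exp\Big(-K\lambda\frac{(\rho-z)^2}{1-z^2}\Big).
$$

Multiply $b$ by the star, and let $g$ be the sum of $n_\lambda=\lceil e^{\rho^2\lambda}\rceil$ independent copies of the result. Cross terms vanish as in (7), so

$$
\psi_0[g]\equiv c'z^K(1-z^2)^{-K/2}e^{-\lambda h_\rho(z)},\qquad c'\ge(2\pi)^{-(K+1)/2}.
$$

In each component of $g$, a copy and its derivatives vanish unless its bump variable lies in a set of probability at most $C/n_\lambda$. The number of active copies is thus binomial with bounded mean, and its $L^{q^2}$ norm is at most $Cq^2$. We condition on the bump variables and apply Minkowski's inequality to the active copies. This gives $\mathsf N(g_i)\le(q\ell)^C$.

Finally, we multiply by $(1-z^2)^{K/2}$, whose seminorm is at most $q^C$ by (11). ∎

*Lemma 5:* Let $S_0(z)=S(z)/(z^{3K}(1-z)^K)$. Then $\|z^KS_0\|_*\le q^{C-cB}$, where $c$ and $C$ do not depend on $B$.

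*Proof of Lemma 5:* Put $\theta=\vartheta+1/\log q$ and $y=\pi\theta/4$. For large $q$,

$$
K\sin^2y-1\ge c/\log q,\qquad\cos2y\ge1/4.
$$

We first show that

$$
\Big\|\frac{z^K}{z_0-z}\Big\|_*\le q^C\qquad(z_0\in\partial\Omega_\theta). \tag{13}
$$

If $|z_0|\ge1-1/q$, this follows from (11). Otherwise write $z_0=\tanh(\xi\pm iy)$ and choose $\rho=\tanh\xi$. By (5), $1-\rho^2\ge1/q$. The identity

$$
h_\rho(\tanh\zeta)=(1-\rho^2)\big(1+K\sinh^2(\zeta-\xi)\big)
$$

shows that $h_\rho(z_0)=-a$, where

$$
a=(1-\rho^2)(K\sin^2y-1)\in\Big[\frac c{q\log q},\,K\Big].
$$

The positivity of $a$ is what determines the angle $\vartheta$. Near $z=0$ we have

$$
\frac{z^K}{h_\rho(z)+a}=\int_0^\infty e^{-a\lambda}z^Ke^{-\lambda h_\rho(z)}\,d\lambda ,
$$

so Lemma 4 bounds the seminorm of this series by $q^C$.

The polynomial $(1-z^2)(h_\rho(z)+a)$ has degree at most two, has bounded coefficients, and vanishes at $z_0$. It therefore equals $(z_0-z)Q(z)$ for an affine $Q$ with bounded coefficients. Multiplying the last display by $Q(z)/(1-z^2)$ and using (11) proves (13).

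Cauchy's formula now gives

$$
\|z^KF\|_*\le q^C\sup_{\Omega_\theta}|F| \tag{14}
$$

for every $F$ that is analytic in $\Omega_\theta$ and continuous on its closure.

Expand $S_0(Z_\theta(\zeta))=\sum_nb_n\zeta^n$. On $|\zeta|=1-1/q$ we have $|\operatorname{Re}\operatorname{artanh}\zeta|\le\frac12\log(2q)$. By (5),

$$
1-|Z_\theta(\zeta)|^2\ge\tfrac14(2q)^{-\theta}\ge cq^{-\vartheta}.
$$

It follows from (10) that $|S_0\circ Z_\theta|\le q^{C-cB}$ on this circle. Hence $|b_n|\le q^{C-cB}$ for $n\le q$. The function $F=\sum_{n\le q}b_n(Z_\theta^{-1})^n$ satisfies $F\equiv S_0$ and $\sup_{\Omega_\theta}|F|\le q^{C-cB}$. Now apply (14). ∎

### C. Cancelling the signal

By Lemma 5, $-z^KS_0\equiv\sum_ac_a\psi_0[g^a]$ with $\sum_a|c_a|\operatorname{size}(g^a)\le q^{C-cB}$. Taking real parts makes the $c_a$ real. By Carathéodory's theorem in $\mathbb R^{q+1}$, at most $q+2$ terms are needed.

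We must still remove the contributions of $\psi_1,\dots,\psi_K$ to $\Psi$. For each $i\in\{1,\dots,K\}$, choose another index $i'$ in this set, and expand the formal product

$$
\text{star}\otimes\bigotimes_{i=1}^K\big(e^1_{0i'}-e^2_{0i}\big)
$$

as a signed combination of $2^K$ balanced tuples. For $i\ge1$, the corresponding combination of the $\psi_i$ contains the factor $z^2-z^2=0$. For $i=0$, it equals $z^K(z-z^2)^K=z^{2K}(1-z)^K$.

Multiply the two combinations. We obtain at most $2^K(q+2)$ balanced tuples whose weighted $\Psi$'s sum to $-S$ modulo $z^{q+1}$. Absorb each coefficient into its tuple, and rescale the components by factors with product one so that their $\mathsf N$-norms are equal. These norms are at most $q^{(C-cB)/(K+1)}$. Fixing $B$ large enough and summing by (7), we obtain a balanced tuple $u$ with

$$
\Psi[u]\equiv-S,\qquad\mathsf N(u_i)\le q^{-s}. \tag{15}
$$

We next make $u$ bounded. Let $\operatorname{cl}$ be a smooth odd function with bounded derivatives, equal to $x$ on $[-1,1]$, with $|\operatorname{cl}(x)|\le\min(|x|,2)$. Then

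$$
\|\operatorname{cl}(u_i)-u_i\|_2^2\le4\,\mathbb E|u_i|^{q^2}\le4q^{-q^2}.
$$

Put $\bar u_i=e^{-\varepsilon\mathcal L}\operatorname{cl}(u_i)$, with $\varepsilon>0$ so small that $\|\bar u_i-u_i\|_2\le3q^{-q^2/2}$. The tuple $\bar u$ is balanced and real-analytic, with bounded derivatives of every order. By (15), the chain rule and (G2),

$$
|\bar u_i|\le2,\qquad\|\bar u_i\|_{K+1}\le q^{-s},\qquad\|\mathcal L^{s/2}\bar u_i\|_2\le C. \tag{16}
$$

By (4),

$$
\big|[z^n](\Psi[\sigma]+\Psi[\bar u])\big|\le C^qq^{-q^2/2}\qquad(n\le q). \tag{17}
$$

### D. Returning to the sphere

Take $d$ larger than the number of variables used, and restrict $\sigma$, $\bar u$ and the $v^j$ to $\mathbb S$, on disjoint sets of coordinates. For a bounded balanced tuple $g$, put

$$
\Sigma_p[g]=\sum_i\mathbb E\Big[g_i\prod_{l\ne i}A_pg_l\Big].
$$

Let $P[g]$ be the sum of the corresponding polynomials from Lemma 1. Balanced tuples have mean-zero components, so $P[g]$ is $\kappa^K$ times a polynomial in $t$. It is therefore determined by $P[g](z,z)$, which lies in the span of $z^K,\dots,z^q$.

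For each of our fixed tuples, the radial extension of the restriction tends to the original tuple in $L^2$. Lemma 1 and (4) show that $P[g](z,z)\to\Psi[g]$ modulo $z^{q+1}$. Consider the square linear system

$$
P[\sigma]+P[\bar u]+\sum_{j=K}^q\beta_jP[v^j]=0 . \tag{18}
$$

Its limiting matrix is triangular, with diagonal entries at least $e^{-q}$ and all entries in $[0,K+1]$. The inverse has norm at most $e^{Cq^2}$. By (17), for large $q$ and then large $d$, the system has a solution with $|\beta_j|\le e^{-(K+1)q}$.

Multiply every component of $v^j$ by $|\beta_j|^{1/(K+1)}$, and multiply its zeroth component also by the sign of $\beta_j$. Let $g$ be the sum of these tuples, $\sigma$ and $\bar u$. By (7), (18) and Lemma 1,

$$
\Sigma_p[g]=\mathcal O\big(p^{-K/2}d^{-(q+1)/2}\big). \tag{19}
$$

Any fixed set of coordinates on $\mathbb S$ converges to a standard Gaussian vector, in distribution and in all moments. On functions of these coordinates,

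$$
-\Delta_{\mathbb S}=\mathcal L+\frac1d\Big(\sum_{a,b}x_ax_b\partial_a\partial_b-x\cdot\nabla\Big).
$$

Thus the moments and Sobolev seminorms of our fixed functions converge to their Gaussian values. From (9), (16) and the bound on $\beta_j$, we obtain $|g_i|\le4$, $\|(-\Delta_{\mathbb S})^{s/2}g_i\|_2\le C$, and

$$
\mathbb E\prod_ig_i\ge cJ^{-s}-q^{-s(K+1)}-qe^{-q}-o(1)\ge c'J^{-s}. \tag{20}
$$

For a small constant $c_0$, both functions

$$
m^\pm=c_0(\pm g_0+g_1+\dots+g_K)
$$

are real-analytic and belong to $\mathcal M_d$.

Expand $\mathbb E[m^\pm(A_pm^\pm)^r]$ for $r\le K$. A term depends on the sign only if it contains $g_0$ an odd number of times. Since $g$ is balanced, such a term vanishes unless every $g_l$ occurs an odd number of times. This forces $r=K$, with each component occurring once.

The two expressions are therefore equal for $r<K$. For $r=K$ they differ by $2K!\,c_0^{K+1}\Sigma_p[g]$. The same reasoning applies with $A_p$ replaced by the identity, and the difference for $r=K$ is then $2(K+1)!\,c_0^{K+1}\mathbb E\prod_ig_i$.

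The first and third assertions follow from (2) and (20), since $\mu_k$ has degree exactly $k$. For $M\le N$, (3) and (19) give

$$
|R_K^+(M)-R_K^-(M)|=\mathcal O\big(N^{K/2}d^{-(q+1)/2}\big)=o(N^{-2}),
$$

which is the second assertion. ∎

## V. Comparison with Unrestricted Estimators

It remains to show that the loss in Theorem 2 is due to the ensemble method. The proof uses a standard one-step correction and a random alternative, in the manner of [20].

**Theorem 3.** *For every odd $K\ge1$, we have $c\gamma^{-s}\le\mathcal E_d^*(\gamma)\le C\gamma^{-s}$.*

**Proof:** By (2), $G=\mathbb E\,W(m(X))$ for a polynomial $W$ of degree $K+1$.

For the upper bound, let $J=\lfloor\gamma/2\rfloor$. Estimate the $\mathcal O(d^J)$ harmonic coefficients of $m$ of degree at most $J$ by averages over half the sample. Clip the resulting function to $[-1,1]$ and call it $\hat m$. Uniformly in $m$, the quantity $\|\hat m-m\|_2^2$ is at most $4$ and at most $J^{-s}+o_P(1)$.

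Add to $\int W(\hat m)$ the average of $W'(\hat m(X_i))(Y_i-\hat m(X_i))$ over the other half. Conditionally on $\hat m$, this estimator has bias at most $C\|\hat m-m\|_2^2$ and variance $\mathcal O(1/N)$. The upper bound follows.

For the lower bound, fix $m_0\in(-\frac12,\frac12)$ with $W''(m_0)\ne0$, and let $J=\lceil2\gamma\rceil+1$. Let $H$ be the centered Gaussian field on $\mathbb S$ with covariance $U^J$, where $U=\langle x,x'\rangle/d$. The field $\sin H$ has covariance $e^{-1}\sinh(U^J)$. Each positive definite kernel $U^n$ is a convex combination of $\Gamma_0(U),\dots,\Gamma_n(U)$. Hence, for $d\ge J$,

$$
\mathbb E\sum_j\omega_j^s\|\pi_j\sin H\|_2^2\le\sum_{l\text{ odd}}\frac{\omega_{lJ}^s}{e\,l!}\le CJ^s .
$$

For $\delta=cJ^{-s/2}$ with $c$ small, the function $m=m_0+\delta\sin H$ therefore lies in $\mathcal M_d$ with probability at least $0.9$.

The correlation of $H$ at two independent feature vectors tends to zero. Thus $G(m)$ tends in probability to $\mathbb E\,W(m_0+\delta\sin Z)$, where $Z$ is standard normal. By Taylor's theorem, this differs from $W(m_0)$ by at least $c\delta^2$.

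Given the features, $(H(X_i))_{i\le N}$ has covariance $I+E$, where

$$
\mathbb E\|E\|_F^2\le N^2\,\mathbb EU^{2J}=\mathcal O(N^2d^{-J})=o(1).
$$

By the Gaussian relative entropy formula and Pinsker's inequality, replacing this vector by independent standard normals changes the law of the data by $o(1)$ in total variation. After the replacement, the data have exactly the law given by the constant posterior $m_0$. An estimator with error much smaller than $\delta^2$ would distinguish the two laws, so $\mathcal E_d^*(\gamma)\ge c\delta^2$. ∎

Theorems 1 and 3 give $\mathcal E_d(\gamma)\asymp\gamma^{-s}$ for $K=1$. Table I lists the exponents for the values of $k$ used in the experiments of [1].

**Table I.** Errors at $N=d^\gamma$ have order $\gamma^{-sa}$, up to powers of $\log\gamma$.

| $K$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| $a$, best estimator | 1 | 1 | 1 | 1 | 1 |
| $a$, best ensemble | 1 | 0.784 | 0.590 | 0.494 | 0.433 |

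## VI. Conclusion

For uniform spherical features and fixed Sobolev smoothness, ensembles of $k$-NN error rates reach any fixed accuracy with a number of samples polynomial in the dimension. Ensembles of the form (1) attain the minimax order when $K=1$. When $K\ge3$, their error exponent is smaller by exactly the factor $\frac4\pi\arcsin K^{-1/2}$. These results are compatible with the theorem of [1], which fixes the distribution and the dimension before letting $N$ grow.

For $K\ge3$, our upper and lower bounds still differ by a power of $\log\gamma$. We have not quantified $d_0(\gamma)$, and the upper bounds use the uniform feature distribution.
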